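# The Price of the High-Frequency Residual in Graph Contextual Bandits: Oracle-Free Regret Bounds and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Projecting a graph bandit onto $k$ Laplacian eigenvectors discards a reward residual of norm $\zeta$. Mondal, Shihab and Sharma bound its cost by an oracle inequality that can be linear in the horizon $T$. We determine this cost. Suppose there are $n$ nodes and at most $K$ candidates per round, fixed in advance. For $k\ge2$ and $T\ge k^3$, the minimax regret on *every* graph is, up to logarithms,
$$\sqrt{kT}+\min\{\zeta T,\ (K\zeta^2)^{1/4}T^{3/4},\ \sqrt{nT}\}.$$
No power of $k$ multiplies the residual. A polynomial-time algorithm attains this rate without knowing $\zeta$ when $K\le k$. For larger $K$ it pays the optimal price for not knowing $\zeta$. For adaptively chosen candidates, we prove a structure-specific bound that needs no oracle, has no residual-leverage term, and is sublinear in $T$ uniformly in $n$. We also give a matching lower bound for the effect of Laplacian noise.

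## 1 Introduction

A recommender that picks one item from a short list can use an item graph to generalize from few observations. If the reward lies in the span of the first $k$ Laplacian eigenvectors, there are only $k$ parameters to learn. Real rewards leave a residual outside that span. How much regret must it cause?

The main theorem of Mondal, Shihab and Sharma [1, Theorem 5] gives one answer. LinUCB on the projected features satisfies
$$\mathrm{Reg}(T)\le\widetilde O\big(k\sqrt T+\mathsf{SRL}_T\sqrt{kT}\big)+\mathsf{CRW}_T. \tag{1}$$
The residual leverage $\mathsf{SRL}_T$ measures the regression bias along the played path. The candidate residual width $\mathsf{CRW}_T$ sums the range of the residual over the candidate sets. The algorithm must be given a bound on $\mathsf{SRL}_T$. Both residual terms can be linear in $T$, and lower bounds are left open.

We study a different algorithm, GraphDR-Elim. It estimates the regression on all *offered* nodes from a small sample of them, which prevents the residual from being amplified. It learns frequently offered nodes individually. A few random audits tell it when individual learning is worth the cost.

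**Contributions.**

- **Oracle-free structure-specific bound.** For adaptive candidate sets, as in (1), we remove both $\mathsf{SRL}_T$ and the oracle. Every residual costs at most $\widetilde O((K\zeta^2)^{1/3}T^{5/6})$ (Theorem 1).
- **Optimal regret for an unknown residual.** For candidate sets fixed in advance, we attain the optimal trade-off between smooth and non-smooth rewards, for all $\zeta$ at once (Theorem 3).
- **Lower bounds on every graph.** Each term of that trade-off is necessary (Theorem 4).
- **Noisy eigenspaces.** We determine the dependence on the ratio of Laplacian noise to eigengap, an open question in [1] (Corollary 5).

## 2 Related Work

**Linear contextual bandits.** Without a residual, regret $\widetilde O(k\sqrt T)$ is attainable for adaptive arm sets [2]. Layered elimination gives $\widetilde O(\sqrt{kT})$ for finite sets fixed in advance [3, 4], and our outer loop follows that design. For adaptive sets of polynomial size $K\ge k$, Jin [5] recently found the optimal rate $\widetilde\Theta(k^{3/4}\sqrt T)$.

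**Misspecified linear bandits.** A uniform error $\varepsilon$ costs about $\sqrt k\,\varepsilon T$ in general [6], and $\varepsilon$ need not be known [7, 8]. With per-round errors $\varepsilon_t$, Foster et al. [7] obtain $\widetilde O(\sqrt{qkT}+(qT\sum_t\varepsilon_t^2)^{1/2})$ for $q=\min\{k,K\}$ and sets fixed in advance. For node arms, Theorem 1 removes $q$ from the first term and never has a larger second term. Uncertainty weighting costs $k\sum_t\varepsilon_t$ [9], and $\sqrt k\sum_t\varepsilon_t$ is possible for a fixed arm set [10]. Localization avoids amplification for Matérn kernels [11]. Our width term combines the weighting of [9] with action centering [12].

**Spectral and almost-low-dimensional bandits.** Spectral bandits [13] and LowOFUL [14] penalize the residual directions. Given $\zeta$, LowOFUL has regret $\widetilde O(k\sqrt T+\zeta T)$. Dimension-free $T^{3/4}$ rates go back to Abe and Long [15], as does the type of construction in Theorem 4(a). Given $\zeta$, SquareCB [16] with a ridge oracle yields $\widetilde O(\sqrt{KkT}+\sqrt{K\zeta}\,T^{3/4})$. We do not claim the dimension-free rate itself as new. We show that it *adds* to $\sqrt{kT}$, and that it can be reached without knowing $\zeta$.

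**Model selection.** Ghosh et al. [17] test for linearity on a fixed arm set and then switch algorithms. Foster et al. [18] exploit the fact that testing a model is cheaper than learning a larger one. Our audits use the same principle. Theorem 4(c) follows the idea of Lattimore's regret frontier [19].

**Sampled regression.** We borrow online leverage-score sampling [20, 21], the energy bound for recursive least squares [22], and Scheffé's comparison of two estimates [23]. Our sampler must also bound the noise in *every* prediction.

To our knowledge, no earlier result gives the joint dependence on $k$, $K$ and $\zeta$. For example, take $k=K=\sqrt T$, $\zeta=1$ and $n\ge T$. Every bound quoted above that covers this problem is linear in $T$ in the worst case, whereas Theorem 3 gives $\widetilde O(T^{7/8})$.

## 3 Setup and Algorithm

**Graph and Laplacian.** We use the node-arm model of [1]. The learner observes a normalized Laplacian $\widehat L$ on $n$ nodes. Let $\widehat E_k\in\mathbb R^{n\times k}$ be an orthonormal basis of its bottom-$k$ eigenspace, with rows $z_a^\top$. The mean reward $\theta\in[-1,1]^n$ satisfies $\|\theta\|_2\le S$ for a known $S\ge1$. The choice $S=\sqrt n$ is always valid. Put
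$$\alpha^\star=\widehat E_k^\top\theta,\qquad r=\theta-\widehat E_k\alpha^\star,\qquad \zeta=\|r\|_2 .$$
Our upper bounds hold equally for any other $\alpha^\star$ of norm at most $S$.

**Bandit interaction.** Let $K,T\ge2$. In round $t$ the learner sees a nonempty set $\mathcal A_t$ of at most $K$ nodes, pulls $a_t\in\mathcal A_t$, and observes $y_t=\theta_{a_t}+\eta_t$. The noise is $1$-sub-Gaussian given everything that precedes it. The regret is $\mathrm{Reg}(T)=\sum_t(\max_{a\in\mathcal A_t}\theta_a-\theta_{a_t})$. There are two regimes.

- *Adaptive* ($\kappa=k$): $\mathcal A_t$ may depend on all earlier rounds, as in [1].
- *Oblivious* ($\kappa=1$): the sets are fixed in advance and revealed one at a time. Each pull has independent noise whose law depends only on the node.

For $\delta\in(0,1)$ let $\iota=10\log(SkKT/\delta)$. The notation $\widetilde O$ hides an absolute constant and a fixed power of $\iota$. We write $\operatorname{osc}f=\max f-\min f$.

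**Algorithm.** The algorithm takes a budget $B\ge\sqrt{\kappa kT}$, the regret it may spend on an exactly smooth reward. We assume $B\le T$, since otherwise our upper bounds are trivial.

> **Algorithm 1: GraphDR-Elim.** Keep a separate *scorer* for each scale $\epsilon\in\{1,\frac12,\frac14,\dots\}$ with $\epsilon\ge B/T$. In round $t$, set $\mathcal U=\mathcal A_t$. For each scale, from largest to smallest:
> 1. Call its scorer on $\mathcal U$. If the scorer pulls an arm, end the round.
> 2. Otherwise receive scores $f$ and set $\mathcal U\leftarrow\{a\in\mathcal U:f_a\ge\max_{\mathcal U}f-82\epsilon\}$.
>
> If no scorer pulls, pull any arm of $\mathcal U$.

A scorer calls several *modules* in a fixed order. Each module uses only its own samples. Once a module pulls, no later module is called in that round. At scale $\epsilon$, set
$$c=2^{16}\kappa\iota/\epsilon^2,\qquad m=\lceil32\iota/\epsilon^2\rceil,\qquad J=\lceil\log_2KT\rceil .$$

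**Rows and probes.** A *row* is a known vector $v$ with an unknown value $g$. A *probe* makes one pull and returns an unbiased estimate $Y$ of $g$.

- The *direct row* of node $a$ has $v=z_a$ and $g=\theta_a$. Its probe pulls $a$ and returns $y_t$.
- The *contrast row* of $a$ has $v=z_a-\bar z$ and $g=\theta_a-\bar\theta$, with averages taken over $\mathcal U$. Its probe tosses a fair coin. It either pulls $a$ and returns $2y_t$, or pulls a uniform node of $\mathcal U$ and returns $-2y_t$.

A difference $\theta_a-\theta_{a'}$ is probed like a contrast, with $a'$ in place of the uniform node. When $g$ is probed with probability $p$, put $\tilde g=Y/p$ if the probe occurs and $\tilde g=0$ otherwise.

**Ridge module.** For $0\le j\le J$, initialize $W_j=2^jS^{-2}I_k$ and $b_j=0$. On a batch of at most $K$ rows, do the following.

1. The *level* $j(v)$ is the least $j<J$ with $\|v\|_{W_j^{-1}}>2^{-j}/\sqrt c$, or $J$ if there is none. Put $p=2^{-j(v)}$. The weight is $\omega=2^{j(v)}$ at positive levels and $\omega=\min\{1,2/(\sqrt c\|v\|_{W_0^{-1}})\}$ at level $0$.
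2. Sort the rows by increasing level. In *full mode*, store the longest prefix with $\sum p\le1$. In *thin mode*, store only the first row.
3. Probe at most one stored row, choosing each with its probability $p$.
4. If there is no probe, predict $\hat g=v^\top W_j^{-1}b_j$ for every row. Here $j$ is the row's own level in full mode and the stored row's level in thin mode.
5. In either case, for each stored row and each $j\ge j(v)$, add $\omega vv^\top$ to $W_j$ and $\omega v\tilde g$ to $b_j$.

**Lookup module.** Given some nodes, pull one of which the module has fewer than $m$ samples. If there is none, return their sample means.

**Arbiter module with tolerance $\tau$.** Given scores $f,f'$, return $f$ if $\operatorname{osc}(f-f')\le8\tau$. Otherwise the call is a *dispute*, say the $s$-th. Let $a$ maximize and $a'$ minimize $f-f'$, and put
$$g_s=\theta_a-\theta_{a'},\qquad \mu_s=\tfrac12(f_a-f_{a'}+f'_a-f'_{a'}).$$
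Probe $g_s$ with probability $\min\{1,c/s\}$. If there is no probe, return $f$ when $\sum_{i\le s}(\tilde g_i-\mu_i)\ge0$, and $f'$ otherwise.

**Scorer I.** Let $N_\epsilon=KT/(B\epsilon)$ if $n>B\epsilon$, and $N_\epsilon=0$ otherwise. A node is *frequent* in round $t$ if it lies in more than $N_\epsilon$ of $\mathcal A_1,\dots,\mathcal A_t$. Compute three score vectors:

- $f^1$, from a full-mode Ridge on the contrast rows;
- $f^2$, from a thin-mode Ridge on the contrast rows;
- $f^3$, from a Lookup on the frequent nodes and a full-mode Ridge on the direct rows of the others.

Merge $f^1$ and $f^2$ by an Arbiter with tolerance $\epsilon$. Merge the result with $f^3$ by an Arbiter with tolerance $9\epsilon$.

**Scorer II.** A *pair* $(t,a)$ is an appearance of node $a$ in this scorer's input in round $t$. The $s$-th appearance of a node has *class* $i=\lfloor\log_2s\rfloor$. Put
$$n_i=\min\{n,KT2^{-i}\},\qquad H=\lceil8\iota m\rceil,\qquad \pi=B/(\epsilon TKH).$$
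The modules are called in this order.

1. An *Auditor* marks each pair independently with probability $\pi$. A marked pair is active at the next $H$ appearances of its node. If any pair is active in this round, the Auditor picks one uniformly, pulls its node, and credits the sample to that pair.
2. For each class, a separate full-mode Ridge receives the direct rows of the current pairs of that class.
3. A Lookup receives the nodes whose current class is *switched*. Its values replace their Ridge predictions as scores.

A pair is *convicted* once it has $m$ credited samples, if the mean of these first $m$ differs by more than $3\epsilon/4$ from a Ridge prediction made for that pair. Class $i$ is switched in all rounds after it has collected at least $\pi Hn_i+\iota$ convictions.

Both versions of the algorithm run in polynomial time.

## 4 Theory

We give a structure-specific bound, then the optimal rate, then lower bounds. Proofs are in Appendix A. Throughout,
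$$\mathcal R(\zeta)=\min\{\zeta T,\ (K\zeta^2)^{1/4}T^{3/4},\ \sqrt{nT}\}.$$

| Result | Assumption | Regret, up to logarithms |
|---|---|---|
| [1, Thm. 5] | adaptive, $\mathsf{SRL}_T$ known | $k\sqrt T+\mathsf{SRL}_T\sqrt{kT}+\mathsf{CRW}_T$ |
| [1, Thm. 4] | adaptive, $\zeta$ known | $k\sqrt T+k\zeta T$ |
| LowOFUL [14] | adaptive, $\zeta$ known | $k\sqrt T+\zeta T$ |
| Corollary 2(a) | adaptive, residual unknown | $k\sqrt T+\min\{\zeta T,(K\zeta^2)^{1/3}T^{5/6}\}$ |
| Corollary 2(c) | adaptive, $\zeta$ known | $k\sqrt T+\mathcal R(\zeta)$ |
| Theorem 3 | oblivious, residual unknown | $B+\mathcal R(\zeta)+\min\{\zeta T,KT/B\}$ (tight) |

### 4.1 Oracle-free structure-specific bound

**Definition 1 (Candidate residual width and variance).** Let $w_t$ and $\bar r_t$ be the range and the average of $r$ on $\mathcal A_t$. Put
$$\mathsf{CRW}_T=\sum_tw_t,\qquad \mathsf{CRV}_T=\min\Big\{\sum_t\sum_{a\in\mathcal A_t}(r_a-\bar r_t)^2,\ \ k\sum_tw_t^2\Big\}.$$

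The width is the quantity in (1). Neither quantity charges for a residual that is constant within a candidate set.

**Theorem 1 (Oracle-free residual bound).** *In either regime, run Algorithm 1 with Scorer I and any $B\ge\sqrt{\kappa kT}$. With probability at least $1-\delta$,*
$$\mathrm{Reg}(T)=\widetilde O\left(B+\min\left\{k\,\mathsf{CRW}_T,\ \sqrt{T\,\mathsf{CRV}_T},\ T\Big(\frac{K\zeta^2}{B}\Big)^{1/3},\ \frac{nT}{B}\right\}\right).$$

**Corollary 2 (Arbitrary and benign residuals).** *On the event of Theorem 1:*

*(a) The choice $B=\sqrt{\kappa kT}$ gives regret $\widetilde O\big(\sqrt{\kappa kT}+\min\{\zeta T,(K\zeta^2)^{1/3}T^{5/6}\}\big)$.*

*(b) The same choice gives $\widetilde O(k\sqrt T)$ whenever $\mathsf{CRW}_T=O(\sqrt T)$.*

*(c) Given $\bar\zeta\ge\zeta$, the choice $B=\max\{\sqrt{\kappa kT},\mathcal R(\bar\zeta)\}$ gives $\widetilde O(\sqrt{\kappa kT}+\mathcal R(\bar\zeta))$.*

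Part (a) remains sublinear when the residual has constant width in every round, where (1) is linear. Part (b) is the conclusion of [1, Corollary 9], without its oracle or its hypothesis on $\mathsf{SRL}_T$.

### 4.2 Main result: optimal regret for an unknown residual

Corollary 2(c) needs a bound on $\zeta$. Auditing removes that requirement.

**Theorem 3 (Adaptation to the residual).** *In the oblivious regime, run Algorithm 1 with Scorer II and any $B\ge\sqrt{kT}$. With probability at least $1-\delta$,*
$$\mathrm{Reg}(T)=\widetilde O\big(B+\mathcal R(\zeta)+\min\{\zeta T,\ KT/B\}\big).$$
*In particular, $B=\sqrt{(k+K)T}$ gives $\widetilde O(\sqrt{(k+K)T}+\mathcal R(\zeta))$ for every $\zeta$.*

### 4.3 Matching lower bounds

Fix an algorithm and let the noise be standard Gaussian. Write $\mathrm{Worst}(\zeta)$ for the supremum of its expected regret over oblivious candidate sets and over $\theta\in[-1,1]^n$ with $\|r\|_2\le\zeta$.

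**Theorem 4 (Lower bounds on every graph).** *Fix any graph, $2\le k\le n$, $2\le K\le n$ and $\zeta\in(0,1]$. For every algorithm:*

*(a) $\mathrm{Worst}(\zeta)\ge\mathcal R(\zeta)/24$.*

*(b) If $T\ge k^3$, then $\mathrm{Worst}(0)\ge\sqrt{kT}/24$.*

*(c) If $\mathrm{Worst}(0)\le B$, then $\mathrm{Worst}(\zeta)\ge\frac1{54}\min\{\zeta T,KT/B\}-B$.*

Take $S=\sqrt n$ and $\delta=1/T$ in the upper bounds. For $T\ge k^3$, the oblivious minimax regret is then $\widetilde\Theta(\sqrt{kT}+\mathcal R(\zeta))$. Moreover, for any algorithm with $\mathrm{Worst}(0)\le B$, the sum $B+\mathrm{Worst}(\zeta)$ is at least a constant times the expression in Theorem 3.

### 4.4 Noisy eigenspaces

Let the true Laplacian $L$ have bottom-$k$ projector $\Pi_k$ and eigengap $\Delta_k$. As in [1], assume
$$\|\Pi_k\theta\|_2\le S_k,\qquad \|(I-\Pi_k)\theta\|_2\le\zeta_k,\qquad \|\widehat L-L\|_2\le\varepsilon_L\le\Delta_k/4 .$$

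**Corollary 5 (Sharp dependence on graph noise).** *All our upper bounds hold with $\zeta$ replaced by $\zeta_k+4S_k\varepsilon_L/\Delta_k$. Conversely, let $k,K\le n/2$ and $\Delta_k\in(0,1]$. There is an observed graph on which every algorithm has expected regret $\Omega(\mathcal R(\varepsilon_L/\Delta_k))$ for some true graph, reward and oblivious candidate sets satisfying these assumptions with $\zeta_k=0$ and $S_k=1$.*

## 5 Conclusion

The smooth part of a graph reward and its residual have separate costs, and these costs add. The residual's cost depends on its norm, the candidate-set size and the number of nodes. It does not depend on the projected dimension. With oblivious candidate sets, not knowing the norm adds only $\min\{\zeta T,KT/B\}$, and this term is unavoidable.

## Appendix A: Proofs

The proofs below use three lemmas from Appendices B–D. We begin with three common facts.

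**Failure probability.** Put $X=SkKT/\delta\ge2T\ge4$, so that $e^{-\iota}=X^{-10}$. There are at most $3T^2$ modules, and the guarantees used for each fail with probability at most $X^{-6}$. They therefore all hold with probability at least $1-\delta$. For a Lookup, the guarantee is that every returned mean is accurate to $\epsilon/4$. This fails with probability at most $2e^{-m\epsilon^2/32}\le2e^{-\iota}$ for each of the at most $T$ nodes it starts sampling.

**Independence.** In the oblivious regime, give each module its own independent table of coins and noise variables, indexed by round and node. This does not change the law of the interaction. A module's entire input sequence is a function of the tables of the modules before it in the calling order. Conditioning on those tables makes its input deterministic.

**Elimination.** For scores $f$ on $\mathcal U$, put $\operatorname{err}(f)=\operatorname{osc}_{\mathcal U}(f-\theta)$. A scorer *errs* if it returns scores with $\operatorname{err}(f)>82\epsilon$. Let $Z_\epsilon$ count the rounds in which it pulls or errs. For every real $\epsilon_0\ge B/T$,
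$$\mathrm{Reg}(T)\le328\Big(\epsilon_0T+\sum_{\text{scales }\epsilon\ge\epsilon_0}\epsilon Z_\epsilon\Big). \tag{2}$$
This is trivial for $\epsilon_0>1$. Otherwise, suppose $\mathcal U$ contains an optimal arm and $\operatorname{err}(f)\le82\epsilon$. Then that arm survives, and every survivor has gap at most $164\epsilon$. A round whose first pull or error occurs at scale $\epsilon$ therefore costs at most $328\epsilon$. A round with neither at any scale $\epsilon\ge\epsilon_0$ costs at most $328\epsilon_0$.

### Proof of Theorem 1

*Sketch.* The three score vectors supply the terms of the minimum, and the Arbiters track the best of them.

At most $B\epsilon$ nodes ever become frequent. By Lemmas 7 and 8, the scorer therefore makes $\widetilde O(\kappa k/\epsilon^2+B/\epsilon)$ pulls. Since $\kappa k/\epsilon\le\kappa kT/B\le B$, these contribute $\widetilde O(B)$ to $\epsilon Z_\epsilon$.

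For a sequence of scores, let $\mathcal E_\tau(f)=\sum(\operatorname{err}(f)-\tau)_+$, summed over the rounds in which $f$ is produced. Let $f$ be the scorer's output. Applying Lemma 8 twice gives
$$\epsilon\cdot\#\{\text{errors}\}\le\mathcal E_{81\epsilon}(f)\le25\min_{i\le3}\mathcal E_\epsilon(f^i).$$

Fix $i$, and let $\beta_t$ be the largest of the numbers $\beta$ of Lemma 7 for $f^i$ in round $t$, or $0$ if there are none. Then $\operatorname{err}(f^i)\le\epsilon/2+2\beta_t$. Using $(x-y)_+\le x^2/(4y)$,
$$\mathcal E_\epsilon(f^i)\le\sum_t\min\{2\beta_t,\ 2\beta_t^2/\epsilon\}.$$

We now bound the misfits $\xi=g-v^\top\alpha^\star$ that enter Lemma 7.

- For a contrast row, $\xi$ is $r_a$ minus the average of $r$ on $\mathcal U\subseteq\mathcal A_t$. Hence $|\xi|\le w_t$, and the batch has $\sum\xi^2\le\sum_{a\in\mathcal A_t}(r_a-\bar r_t)^2$.
- For a direct row, $\xi=r_a$. Each node supplies at most $N_\epsilon$ such rows, so their total satisfies $\sum\xi^2\le N_\epsilon\zeta^2$.

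Lemma 7 and $1/\epsilon\le B$ now give
$$\epsilon Z_\epsilon=\widetilde O\big(B+\min\{k\,\mathsf{CRW}_T,\ \mathsf{CRV}_T/\epsilon,\ N_\epsilon\zeta^2/\epsilon\}\big).$$
The right side is nonincreasing in $\epsilon$, and there are $O(\iota)$ scales. Apply (2) with $\epsilon_0=\max\{B/T,x\}$ for
$$x=0,\qquad x=\sqrt{\mathsf{CRV}_T/T},\qquad x=(K\zeta^2/B)^{1/3},\qquad x=n/B .$$
These choices give the four terms in order. For the last one, $N_\epsilon=0$ at every scale $\epsilon\ge\epsilon_0$. ∎

### Proof of Corollary 2

Part (a) follows from $\mathsf{CRV}_T\le T\zeta^2$ and $B\ge\sqrt T$. Part (b) uses the first term of the minimum. For (c), the budget $B$ is at least one of the three expressions defining $\mathcal R(\bar\zeta)$. The second, third or fourth term of the minimum, respectively, is then at most $B$. ∎

### Proof of Theorem 3

*Sketch.* A low class carries little residual energy, while a high class contains few nodes. A class switches only when regression has already made enough mistakes to pay for learning its nodes.

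Fix a scale and condition on the earlier scales, so that the pairs are deterministic. Call a pair with a Ridge prediction *suspect* if $|\hat g-\theta_a|>\epsilon/2$, and *wrong* if $|\hat g-\theta_a|>\epsilon$.

Class $i$ involves at most $n_i$ nodes, each with at most $2^i$ pairs. A suspect pair has $\beta>\epsilon/4$ in Lemma 7. Hence the number of suspect pairs in class $i$ is at most
$$V_i=16(2\iota+4\cdot2^i\zeta^2)/\epsilon^2 .$$

*Audits finish.* The number of active pairs in a round is binomial with mean at most $KH\pi\le1$. By (4), it is at most $2\iota$ in every round. Condition on the marks. A marked pair whose node appears $H$ more times is served with probability at least $1/(2\iota)$ at each of those appearances. By (4), it receives at least $H/(4\iota)-\iota\ge m$ samples.

As for a Lookup, all audit means are accurate to $\epsilon/4$. So every convicted pair is suspect, and every wrong pair with $m$ credited samples is convicted.

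By (4) there are at most $2\pi KT+\iota$ marks, so the Auditor makes at most $2B/\epsilon+H\iota$ pulls. Together with the Ridge modules, it contributes $\widetilde O(B)$ to $\epsilon Z_\epsilon$.

The marks of round $t$ have no effect in round $t$. We may thus reveal them after that round's predictions, which lets us apply (4) to the marks on suspect or wrong pairs.

*No early switch.* By (4), at most $2\pi V_i+\iota$ suspect pairs of class $i$ are marked. If the class switches, then $Hn_i\le2V_i$. The Lookup therefore spends at most $\min\{2V_i,Hn_i\}$ pulls on this class.

*No late switch.* For fixed $u\le T$, call a pair $(t,a)$ with $t\le u$ *ripe* if $a$ appears at least $H$ times strictly between $t$ and $u$. Ripeness is deterministic. At most $(H+1)n_i$ pairs of class $i$ up to round $u$ are not ripe.

Let $Y_{i,u}$ count the ripe wrong pairs of class $i$. By (4), simultaneously for all $i$ and $u$, at least $\pi Y_{i,u}/2-\iota$ of them are marked. Each of these is convicted before round $u$.

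Now let $u$ be the last round in which class $i$ is not switched. Fewer than $\pi Hn_i+\iota$ convictions precede it, so $Y_{i,u}\le2Hn_i+4\iota/\pi$. The number of wrong predictions of class $i$ that are used as scores is therefore at most
$$\min\{V_i,\ 4Hn_i+4\iota/\pi\}.$$
A round that uses no wrong prediction has $\operatorname{err}(f)\le2\epsilon$. The audit analysis used at most $8X^2$ events of failure probability $e^{-\iota}$, which is within the allowance $X^{-6}$.

*Summing.* There are $O(\iota)$ classes, $H=\widetilde O(\epsilon^{-2})$, and $\epsilon/\pi=\widetilde O(KT/B)$. Hence
$$\epsilon Z_\epsilon=\widetilde O\Big(B+\max_i\min\Big\{\frac{2^i\zeta^2}{\epsilon},\ \frac{n_i}{\epsilon}+\frac{KT}{B}\Big\}\Big).$$
Since $2^i\le T$, taking $\epsilon_0=\max\{B/T,\zeta\}$ in (2) gives $\widetilde O(B+\zeta T)$.

Also, $\min\{2^i\zeta^2,n_i\}\le n^*:=\min\{\zeta\sqrt{KT},n\}$. Taking $\epsilon_0=\max\{B/T,\sqrt{n^*/T}\}$ gives $\widetilde O(B+KT/B+\sqrt{n^*T})$.

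Finally, $\mathcal R(\zeta)=\min\{\zeta T,\sqrt{n^*T}\}$, and $\min\{x,y+z\}\le\min\{x,y\}+\min\{x,z\}$ for nonnegative numbers. The smaller of the two bounds proves the theorem. ∎

### Proof of Theorem 4

*Sketch.* Parts (a) and (b) plant independent small bandits, using the standard argument of [24]. Part (c) raises a node that the algorithm cannot afford to explore.

*Planted groups.* Take $\ell\le T$ disjoint groups of $q\ge2$ nodes. Offer each group for $T'=\lfloor T/\ell\rfloor$ consecutive rounds, and offer singletons afterwards. All nodes in the groups have the same known mean, except that one uniformly random node per group is raised by $\epsilon\le\frac12\sqrt{q\ell/T}$. We claim that
$$\text{the average expected regret is at least }\epsilon T/8. \tag{3}$$

Fix a group and condition on the choices in the other groups. Let $T_a$ count the pulls of $a$ during this group's rounds. Write $\mathbb E_a$ when $a$ is raised and $\mathbb E_0$ when no node of the group is. Pinsker's inequality gives
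$$\mathbb E_aT_a\le\mathbb E_0T_a+\tfrac12T'\epsilon\sqrt{\mathbb E_0T_a}.$$
By concavity, the average over $a$ is at most $T'/q+\frac12T'\epsilon\sqrt{T'/q}\le3T'/4$. Each group thus costs at least $\epsilon T'/4$. Since $\ell T'\ge T/2$, this proves (3).

(a) Use baseline $0$, $q=K$, and
$$\ell=\max\big\{1,\lfloor\min\{n/K,\zeta\sqrt{T/K}\}\rfloor\big\},\qquad \epsilon=\tfrac12\min\{\zeta/\sqrt\ell,\sqrt{K\ell/T}\}.$$
Set $\theta=0$ outside the groups. On any graph, $\|r\|_2\le\|\theta\|_2\le\zeta/2$. If $\zeta\sqrt{T/K}<1$, then $\epsilon=\zeta/2$. Otherwise
$$\epsilon T=\tfrac12\sqrt{K\ell T}\ge2^{-3/2}\min\{\sqrt{nT},(K\zeta^2)^{1/4}T^{3/4}\}.$$
In both cases (3) gives the claim.

(b) Choose $k$ nodes whose feature vectors have the largest absolute determinant. By Cramer's rule, every $z_a$ is a combination of these vectors with coefficients in $[-1,1]$. So any values on these nodes with $\ell_1$ norm at most $1$ extend to some $\theta\in[-1,1]^n$ with $r=0$.

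Plant $\ell=\lfloor k/2\rfloor$ groups of size two among these nodes, with baseline $0$ and $\epsilon=\frac12\sqrt{2\ell/T}$. Then $\ell\epsilon\le1$ because $T\ge k^3$, and (3) gives the claim.

(c) Put $q=\lfloor K/2\rfloor\ge K/3$ and $\epsilon=\min\{\zeta/5,q/(9B)\}$. Since $k\ge2$, the range of $\widehat E_k$ contains a nonzero $\phi$ whose entries sum to zero. Scale it so that $\operatorname{osc}\phi=2\epsilon$, which gives $\|\phi\|_\infty\le2\epsilon$. After a possible sign change, at least $n/2$ nodes lie between $\epsilon$ and $2\epsilon$ below the maximum. In every round, offer a maximizer together with the same $q$ of these nodes.

Under $\phi$ the expected regret is at most $B$. So one of the $q$ nodes, say $a$, has a total pull count $T_a$ with $\mathbb E_\phi T_a\le B/(q\epsilon)$. Obtain $\theta$ from $\phi$ by raising $a$ by $3\epsilon$. Then $\|\theta\|_\infty\le1$, $\|r\|_2\le\zeta$, and $a$ is optimal by a margin of at least $\epsilon$.

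The divergence between the two interactions is $\frac92\epsilon^2\mathbb E_\phi T_a\le\frac12$. Pinsker's inequality gives $\mathbb E_\theta T_a\le B/\epsilon+T/2$. The expected regret under $\theta$ is therefore at least $\epsilon T/2-B$. ∎

### Proof of Corollary 5

*Sketch.* The upper bound is eigenspace perturbation. For the lower bound, we make the planted reward a null vector of a nearby Laplacian.

Let $\widehat\Pi_k=\widehat E_k\widehat E_k^\top$. The Davis–Kahan theorem [25], in the form of [1, Lemma 3], states that $\|\widehat L-L\|_2\le\varepsilon_L\le\Delta_k/4$ implies $\|(I-\widehat\Pi_k)\Pi_k\|_2\le4\varepsilon_L/\Delta_k$. Hence $\zeta\le\zeta_k+4S_k\varepsilon_L/\Delta_k$.

For the converse, write $\Delta=\Delta_k$. Take $k-1$ nodes that carry only self-loops, and a block of $n'=n-k+1\ge n/2$ further nodes. For a positive unit vector $u$ on the block, use the edge weights
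$$A_{aa'}=\Delta u_a^2u_{a'}^2+(1-\Delta)u_a^2\mathbf 1\{a=a'\}.$$
The degrees are $u_a^2$, so the block has normalized Laplacian $\Delta(I-uu^\top)$. The whole graph has a $k$-dimensional null space and eigengap $\Delta$.

Let the observed graph use the constant unit vector $\hat u$. Let $\psi\ge0$ be the planted vector from Theorem 4(a) on the block, with $\zeta=\varepsilon_L/\Delta$. Put $\theta=\hat u/2+\psi$ on the block and $\theta=0$ elsewhere. Then $\frac12\le\|\theta\|_2\le1$.

Let the true graph use $u=\theta/\|\theta\|_2$. The reward is exactly smooth on this graph, and
$$\|L-\widehat L\|_2=\Delta\sin\angle(u,\hat u)\le\Delta\|\psi\|_2/\|\theta\|_2\le\varepsilon_L .$$
The observed graph does not depend on $\psi$, so (3) applies as in Theorem 4(a), with $n'$ in place of $n$. ∎

## Appendix B: Concentration Bounds

Consider finitely many adapted events. Let $Q$ be the number that occur and $P$ the sum of their conditional probabilities. Each of
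$$Q\le2P+\iota,\qquad Q\ge P/2-\iota \tag{4}$$
fails with probability at most $e^{-\iota}$, because $e^{Q-2P}$ and $e^{P/2-Q}$ are supermartingales.

**Lemma 6 (One round of probing).** *Suppose at most one of several values $g_i$ is probed, each with probability $p_i$. Let $h_i$ be numbers fixed before the probe. If $|h_i|\le p_i/4$ for all $i$, or if there is a single value and $p_i=1$, then*
$$\mathbb E\exp\Big(\sum_ih_i(\tilde g_i-g_i)\Big)\le\exp\Big(13\sum_ih_i^2/p_i\Big).$$

*Proof.* A probe returns a variable in $[-2,2]$ plus conditionally $2$-sub-Gaussian noise. Hence $\mathbb Ee^{s(Y-g)}\le e^{4s^2}$ for all $s$, which settles the second case.

For $|s|\le1/4$, we have $|sg+4s^2|\le3|s|\le1$. Since $e^x\le1+x+x^2$ for $|x|\le1$, this gives $\mathbb Ee^{sY}\le1+sg+13s^2$. Therefore
$$\mathbb E\exp\Big(\sum_ih_i\tilde g_i\Big)=1+\sum_ip_i\big(\mathbb Ee^{h_iY_i/p_i}-1\big)\le\exp\Big(\sum_ih_ig_i+13\sum_ih_i^2/p_i\Big).\qquad∎$$

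## Appendix C: Sampled Ridge Bound

**Lemma 7.** *Write $\xi=g-v^\top\alpha^\star$ for the misfit of a row. Except with probability $X^{-6}$, a Ridge module makes at most $7ck\iota^2$ pulls, and each prediction satisfies $|\hat g-g|\le\epsilon/4+\beta$ for numbers $\beta\ge0$ with the following properties.*

*(a) In full mode, $\sum_{\text{predicted rows}}\beta^2\le2\iota+4\sum_{\text{received rows}}\xi^2$.*

*(b) In thin mode, suppose $|\xi|\le w_t$ for all rows of round $t$. Then these rows share one value $\beta_t$, and*
$$\sum_t\beta_t\le13k\iota^2\sum_tw_t,\qquad\sum_t\beta_t^2\le26k\iota^2\sum_tw_t^2 .$$

*Proof.* Index the stored rows by $i$, with levels $j_i$. We always have $W_0\preceq\dots\preceq W_J$, so the definition of the level gives
$$\|v\|_{W_j^{-1}}\le\|v\|_{W_{j-1}^{-1}}\le2^{1-j}/\sqrt c\qquad\text{for }1\le j\le j(v). \tag{5}$$
There are at most $KT$ rows, each of norm at most $2$, and $\omega_i\le2^{j_i}$. Thus
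$$2^jS^{-2}I\preceq W_j\preceq2^j(S^{-2}+4KT)I. \tag{6}$$

A stored row of level $0$ is stored alone and is certainly probed. In full mode the probabilities are nonincreasing powers of two, so a prefix that omits a row has total probability exactly $1$. Hence, in a round with predictions, all levels are positive, and in full mode all rows are stored.

*Step 1: pulls.* A stored row of level $j<J$ has $\omega\|v\|^2_{W_j^{-1}}\ge p/c$. This also holds at level $0$. Suppose the stored rows of level $j$ in one round have total probability $q\le1$. Then $\log\det W_j$ increases by at least $\log(1+q/c)\ge q/(2c)$.

By (6), the total increase of $\log\det W_j$ is at most $k\iota$. Rows of level $J$ have total probability at most $KT2^{-J}\le1$. Since $J\le\iota$,
$$P:=\sum_ip_i\le2cJk\iota+1\le3ck\iota^2. \tag{7}$$
The bound on pulls follows from (4).

*Step 2: noise.* For $j\ge1$, summing over the rows stored so far, define
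$$\bar\alpha_j=W_j^{-1}\sum_{j_i\le j}\omega_iv_ig_i,\qquad M_j=\sum_{j_i\le j}\omega_iv_i(\tilde g_i-g_i).$$
A prediction equals $v^\top\bar\alpha_j+v^\top W_j^{-1}M_j$. Put $\Lambda=\kappa\iota$ and $\rho_j=2^{-j}\sqrt\Lambda$.

Fix $x\in\mathbb R^k$. The updated matrix $W_j^+$ is known before a round's probe. Suppose $\|x\|_{W_j^+}\le\rho_j$, and put $h_i=\omega_ix^\top v_i\mathbf 1\{j_i\le j\}$ for the rows stored in that round. For $1\le j_i\le j$, (5) gives
$$|h_i|/p_i\le4^{j_i}\rho_j2^{1-j_i}/\sqrt c\le2\sqrt{\Lambda/c}\le1/4 .$$
A row of level $0$ falls under the second case of Lemma 6. In either case,
$$\sum_ih_i^2/p_i\le4^j\big(\|x\|^2_{W_j^+}-\|x\|^2_{W_j}\big).$$

Stop the process $\exp(x^\top M_j-13\cdot4^j\|x\|_{W_j}^2)$ just before $\|x\|_{W_j}$ would exceed $\rho_j$. By Lemma 6 it is a supermartingale, and it starts at most at $1$. The maximal inequality shows that, except with probability $e^{-\Lambda}$, at all times
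$$\|x\|_{W_j}\le\rho_j\quad\Longrightarrow\quad x^\top M_j\le14\Lambda. \tag{8}$$

We need $x^\top M_j\le14\Lambda$ for $x=\pm\frac12\rho_jW_j^{-1}v/\|v\|_{W_j^{-1}}$, for each nonzero predicted row $v$.

- *Oblivious regime.* The matrices and levels depend only on the input, which we have conditioned to be deterministic. A union bound over at most $2KT$ vectors suffices.
- *Adaptive regime.* Use a cubic grid of mesh $\rho_j/(2\sqrt{5\cdot2^jkKT})$. By (6), at most $(10X)^k$ grid points can ever have $W_j$-norm at most $\rho_j$. Also by (6), each cell has $W_j$-diameter at most $\rho_j/2$. So each required $x$ is a convex combination of grid points to which (8) applies. The union bound costs at most $J(10X)^ke^{-k\iota}\le10X^{-8}$.

Together with Step 1, the failure probability is at most $11X^{-8}\le X^{-6}$. By (5),
$$|v^\top W_j^{-1}M_j|\le28\Lambda\|v\|_{W_j^{-1}}/\rho_j\le56\sqrt{\Lambda/c}=7\epsilon/32. \tag{9}$$

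*Step 3: bias in full mode.* Take $\beta=|g-v^\top\bar\alpha_{j(v)}|$. The function
$$F_j(\alpha)=2^jS^{-2}\|\alpha\|_2^2+\sum_{j_i\le j}\omega_i(g_i-v_i^\top\alpha)^2$$
equals $\min F_j+\|\alpha-\bar\alpha_j\|_{W_j}^2$.

Consider a round with predictions, and let the next sums range over its rows of level at most $j$. By (5), $\sum\omega_i\|v_i\|^2_{W_j^{-1}}\le4\sum p_i/c\le1$. So for every $\alpha$,
$$\sum\omega_i(g_i-v_i^\top\bar\alpha_j)^2\le2\sum\omega_i(g_i-v_i^\top\alpha)^2+2\|\alpha-\bar\alpha_j\|^2_{W_j}.$$
Minimizing over $\alpha$ shows that the left side is at most twice this round's increase of $\min F_j$. In other rounds $\min F_j$ does not decrease. Summing over rounds and keeping only the rows of level exactly $j$,
$$2^j\sum_{\text{level }j}\beta^2\le2F_j^{\rm final}(\alpha^\star)\le2\Big(2^j+\sum_{j_i\le j}2^{j_i}\xi_i^2\Big).$$
Divide by $2^j$ and sum over $1\le j\le J$. Since $\sum_{j\ge j_i}2^{j_i-j}\le2$, this proves (a).

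*Step 4: bias in thin mode.* Let $j$ be the stored level in a round $t$ with predictions, and put $p_t=2^{-j}$. By (5), every row of the batch has $\|v\|_{W_j^{-1}}\le2p_t/\sqrt c$. With $s_j=\sum_{j_i\le j}\omega_iv_i\xi_i$,
$$\bar\alpha_j-\alpha^\star=W_j^{-1}\big(s_j-2^jS^{-2}\alpha^\star\big).$$
The regularization term changes a prediction by at most $2^{j/2}\|v\|_{W_j^{-1}}\le2/\sqrt c\le\epsilon/32$. In view of (9), we may take $\beta_t=w_t+u_t$, where $u_t=(2p_t/\sqrt c)\|s_j\|_{W_j^{-1}}$.

At most one row is stored per round, and each row in $s_j$ has $\omega_i\|v_i\|_{W_j^{-1}}\le2/\sqrt c$. Thus
$$\|s_j\|_{W_j^{-1}}\le\frac2{\sqrt c}\sum_{t'}w_{t'}.$$
Cauchy–Schwarz also gives $|x^\top s_j|^2\le\|x\|_{W_j}^2\sum_{j_i\le j}\omega_i\xi_i^2$ for every $x$. Thus
$$\|s_j\|^2_{W_j^{-1}}\le2^j\sum_{t'}w_{t'}^2 .$$
Consequently $u_t\le(4p_t/c)\sum_{t'}w_{t'}$ and $u_t^2\le(4p_t/c)\sum_{t'}w_{t'}^2$. Summing over $t$ with (7) proves (b). ∎

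## Appendix D: Arbiter Bound

**Lemma 8.** *Let $\tau\ge\epsilon$. Except with probability $X^{-6}$, an Arbiter makes at most $3c\iota$ pulls, and its output $f''$ satisfies*
$$\mathcal E_{9\tau}(f'')\le5\min\{\mathcal E_\tau(f),\mathcal E_\tau(f')\}.$$

*Proof.* The probe probabilities sum to at most $c(1+\log T)$, so (4) bounds the pulls.

An output at dispute $s$ requires $s>c$. For such an $s$, apply Lemma 6 to the first $s$ disputes with $h=\pm\epsilon c/(26s)$. Their probe probabilities are all at least $c/s$. Hence
$$\Big|\sum_{i\le s}(\tilde g_i-g_i)\Big|\le\epsilon s$$
fails with probability at most $2e^{-\epsilon^2c/52}\le2e^{-\iota}$. Take a union bound over $s\le T$.

Let $D_i>8\tau$ be the value of $\operatorname{osc}(f-f')$ at dispute $i$. By the choice of the two nodes,
$$D_i/2-\operatorname{err}_i(f)\le g_i-\mu_i\le-D_i/2+\operatorname{err}_i(f').$$
Let $s$ be the last dispute at which $f'$ is returned, if there is one. Then
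$$0>\sum_{i\le s}\big(D_i/2-\operatorname{err}_i(f)-\tau\big)\ge\tfrac14\sum_{i\le s}D_i-\mathcal E_\tau(f).$$
Returning $f'$ in place of $f$ at dispute $i$ increases the error by at most $D_i$. Therefore $\mathcal E_{9\tau}(f'')\le5\mathcal E_\tau(f)$.

Symmetrically, the disputes at which $f$ is returned have $\sum D_i\le4\mathcal E_\tau(f')$. Outside disputes, $\operatorname{err}(f)\le\operatorname{err}(f')+8\tau$. Therefore $\mathcal E_{9\tau}(f'')\le5\mathcal E_\tau(f')$. ∎

## Appendix E: Limitations

For adaptive candidate sets we keep the leading term $k\sqrt T$ of [1], which Jin [5] improves when there is no residual. Theorem 3 requires oblivious sets. With adaptive sets and unknown $\zeta$, we do not know whether the exponent $5/6$ is optimal.

Theorem 1 does not dominate (1) on every instance. When $\mathsf{SRL}_T$ is small and known, the coefficient $1$ on $\mathsf{CRW}_T$ can make (1) smaller. We do not claim that our coefficient $k$ is optimal.

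The results concern node arms. The constants are large, and we report no experiments.
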